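\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[sort&compress,numbers]{natbib}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hs}[2]{\mathrm{D}_{\mathrm H}^2(#1,#2)}
\newcommand{\mcH}{\mathcal H}
\newcommand{\mcQ}{\mathcal Q}
\newcommand{\bg}{\bar g}
\newcommand{\hf}{\hat f}
\newcommand{\hp}{\hat p}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Convergence of Universal Boosting Variational Inference:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Universal boosting variational inference (UBVI) fits a mixture to a target density by greedily reducing Hellinger distance. Its main theorem, due to Campbell and Li, asserts that for every target and component family, $N$ iterations bring the output within squared distance $O(1/N)$ of a unique best approximation. We show that this theorem is false as stated, so it cannot be proved at full strength. The bound fails on a finite space, and with Gaussian components no choice of $N$ components attains the rate for every target. We then give a one-page proof of a corrected theorem, using only projection in a Hilbert space and a telescoping sum. Existence and uniqueness hold unchanged. If the first component is chosen exactly, UBVI converges for every target and family, even with inexact later steps, and its squared error exceeds that of any $k$-term mixture by at most $O(k/N)$. Under the orthogonality used in the original argument, the published formula also holds once its constant is defined by exact representations.
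\end{abstract}

\section{Introduction}

Variational inference replaces an intractable posterior by the nearest member of a tractable family, so its accuracy is capped by the choice of that family. Boosting methods \citep{Guo16,Miller17} lift the cap by growing a mixture, one component per iteration. Their appeal rests on the promise that more iterations buy more accuracy. For the Kullback--Leibler objective, proofs of this promise need regularity conditions on the components \citep{Locatello18}.

Campbell and Li \citep{CL19} proposed \emph{universal boosting variational inference} (UBVI) to dispense with such conditions. UBVI works with square roots of densities, which turns Hellinger approximation into greedy approximation on the unit sphere of a Hilbert space. Their main theorem gives an explicit $O(1/N)$ bound for all targets and all component families. This is more than the theory of greedy approximation would suggest: there, such a rate is obtained for targets with summable expansions, while general targets are approximated without a rate \citep{DeVore96,Barron08}.

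In this paper, we show that the published theorem is false, and we give a short proof of a corrected one. Section~\ref{sec:background} exhibits three separate failures, caused by slowly approximable targets, inexact component selection, and misspecification. Section~\ref{sec:main} states a theorem for the unmodified algorithm that accounts for all three. Its proof follows a single number, the inner product of the target with the current iterate. It uses no lemma of \citep{CL19} and no earlier convergence result.

\section{Background: UBVI and its published guarantee}\label{sec:background}

Let $p=f^2$ be a density with respect to a measure $\mu$, with $f\ge0$, and let $\mcH$ be a set of nonnegative unit vectors in $L^2(\mu)$. As in \citep{CL19}, we assume that $\ip fh>0$ for some $h\in\mcH$; otherwise all mixtures are equally far from $p$. For nonnegative unit vectors $g,g'$, the squared Hellinger distance is
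\[
\hs{g^2}{g'^2}=\tfrac12\|g-g'\|^2=1-\ip g{g'}.
\]
A \emph{$k$-term mixture} is a density $g^2$ with $g=\sum_{i=1}^k\lambda_ih_i$, $\lambda_i\ge0$, $h_i\in\mcH$. Since $\ip{h_i}{h_j}\ge0$, its weights satisfy
\begin{equation}\label{eq:weights}
\textstyle\sum_i\lambda_i^2\le\|g\|^2=1,\qquad\text{and hence}\qquad\sum_i\lambda_i\le\sqrt k.
\end{equation}
Let $\mcQ$ be the set of all such mixtures, over all $k$. Its Hellinger closure $\cl\mcQ$ consists of the squares of the unit vectors in the closed convex cone $K:=\cl\cone\mcH$.

UBVI starts from $\bg_0=0$. Given $\bg_n$, it scores each $h\in\mcH$ by
\[
S_n(h):=\frac{\ip{f-\ip f{\bg_n}\bg_n}{h}}{\sqrt{1-\ip{\bg_n}h^2}}\qquad(\text{with }0/0:=0).
\]
For a fixed tolerance $\delta\in[0,1)$, it then selects a component $g_{n+1}\in\mcH$ and refits all the weights:
\begin{align}
S_n(g_{n+1})&\ge(1-\delta)\sup_{h\in\mcH}S_n(h),\label{eq:select}\\
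\bg_{n+1}&=\argmax\big\{\ip fg: g\in\cone\{g_1,\dots,g_{n+1}\},\ \|g\|=1\big\}.\label{eq:refit}
\end{align}
We call any sequence obeying these rules a \emph{run}. Its output after $N$ iterations is $q_N=\bg_N^2$. Note that $\bg_1=g_1$. We say that $g_1$ is \emph{exact} if it maximizes $\ip fh$ over $\mcH$.

The main theorem of \citep[Section 3.1]{CL19} asserts that $\cl\mcQ$ has a unique member $\hp=\hf^2$ nearest to $p$, and that every run satisfies
\begin{equation}\label{eq:claim}
\hs{\hp}{q_N}\le\frac{J_1}{1+\left(\frac{1-\delta}{\tau}\right)^2J_1(N-1)},\qquad J_1:=1-\ip{\hf}{g_1}^2,
\end{equation}
where $\tau$ is the finite constant\footnote{The notation of \citep{CL19} admits other readings, none of which rescues \eqref{eq:claim}. Allowing each $h_i$ in \eqref{eq:tau} to be any unit vector of $\cone\mcH$ can only decrease $\tau$. Defining $\hp$ through convex combinations of the densities $h^2$, or through the closed span of $\mcH$, still gives $\hp=p$ in Propositions~\ref{prop:finite}--\ref{prop:stall}. Our examples use counting or Lebesgue measure; passing to an equivalent probability measure leaves inner products of root densities unchanged.}
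\begin{equation}\label{eq:tau}
\tau:=\inf\Big\{\frac{\sum_{i=1}^\infty\lambda_i}{1-x}\ :\ x\in[0,1),\ \lambda_i\ge0,\ h_i\in\mcH,\ \Big\|\hf-\sum_{i=1}^\infty\lambda_ih_i\Big\|\le x\Big\}.
\end{equation}
The bound \eqref{eq:claim} can fail with exact optimization and $p\in\mcQ$ (Proposition~\ref{prop:finite}), and no finite constant repairs the rate (Proposition~\ref{prop:gauss}). An inexact run need not converge at all (Proposition~\ref{prop:stall}). Under misspecification, the error can even exceed $J_1$ (Proposition~\ref{prop:cone}). The proofs are in Appendix~\ref{app:counter}.

\begin{proposition}\label{prop:finite}
On $\{0,1,\dots,100\}$, let $\mcH$ consist of the indicators of points, and let $p(0)=1/2$ and $p(i)=1/200$ for $i\ge1$. For $\delta=0$ and $N=51$, the left side of \eqref{eq:claim} exceeds $0.13$ and the right side is less than $0.1$.
\end{proposition}

\begin{proposition}\label{prop:gauss}
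Let $\mcH$ consist of the square roots of all univariate Gaussian densities, and let $p(x)=\frac13x^{-1}(\log x)^{-4/3}$ on $[e,\infty)$. Then $\hp=p$, but every $N$-term mixture $q$ has $\hs pq\ge1/(378\sqrt N)$.
\end{proposition}

\begin{proposition}\label{prop:stall}
Let $\mcH$ consist of the square roots of the densities $\mathcal N(t,1/4)$, $t\in\mathbb R$, and let $p=\mathcal N(0,1/4)$. For every $\delta\in(0,1)$, there is a run with $\hs{\hp}{q_N}\ge1-(1-\delta)^{1/8}$ for all $N$.
\end{proposition}

\begin{proposition}\label{prop:cone}
On a three-point space, let $f=(0,0,1)$, and let $\mcH$ consist of the normalizations of $(2,2,1)$, $(3,0,1)$ and $(0,3,1)$. For $\delta=0$, we have $\hs{\hp}{q_2}>J_1$.
\end{proposition}

The first two failures come from one step in the recursion lemma of \citep[Appendix B.3]{CL19}. With $r=\hf-\ip{\hf}{\bg_n}\bg_n$ and $\nu=\sum_i\lambda_ih_i-\hf$, that step takes $\ip{r/\|r\|}{r+\nu}$ to be smallest when $\nu$ points along $-\hf$, where it equals $\|r\|(1-\|\nu\|)$. The worst direction is in fact $-r$, which gives $\|r\|-\|\nu\|$. So an approximate representation of $\hf$ guarantees progress only until the residual is as small as the error of that representation. The third failure occurs because the optimal geodesic step can leave the cone. The fourth occurs because the argument projects $f$ onto the closed span of $\mcH$, whereas the iterates stay in $K$.

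\section{Convergence of UBVI}\label{sec:main}

\subsection{The corrected guarantee}

We compare the iterates with an arbitrary unit vector in $K$, and pay for its error additively. For a unit vector $g\in K$, define its rescaled excess error $\Delta(g)$, and define the initial error $J$, by
\[
\Delta(g):=1-\frac{\ip fg}{\ip f{\hf}}=\frac{\hs p{g^2}-\hs p{\hp}}{1-\hs p{\hp}},\qquad
J:=1-\frac{\ip f{g_1}^2}{\ip f{\hf}^2}.
\]
Call step $n\ge1$ \emph{good} if $\ip f{g_{n+1}}\ip{g_{n+1}}{\bg_n}\le\ip f{\bg_n}$. This says that the optimal geodesic step from $\bg_n$ does not go past $g_{n+1}$. The test involves only quantities that UBVI already computes. Finally, the proof in \citep{CL19} relies on the orthogonality
\begin{equation}\label{eq:orth}
f-\ip f{\hf}\hf\ \perp\ \mcH.
\end{equation}
This holds whenever $p\in\cl\mcQ$, and more generally whenever the projection of $f$ onto the closed span of $\mcH$ lies in $K$. It implies $J=J_1$. We use it only to sharpen a constant.

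\begin{theorem}\label{thm:main}
There is a unique density $\hp=\hf^2$ in $\cl\mcQ$ nearest to $p$ in Hellinger distance. For any run of UBVI, let $m$ be the number of good steps among $n=1,\dots,N-1$; if $g_1$ is exact, then $m=N-1$. For every $T>0$ and every unit vector $v\in T\cl\conv\mcH$,
\begin{equation}\label{eq:main}
\hs{\hp}{q_N}\le\Delta(\bg_N)\le\Delta(v)+\frac{J}{1+\eta\left(\frac{1-\delta}{T}\right)^2Jm}
\end{equation}
with $\eta=1/2$. If $v=\hf$ and \eqref{eq:orth} holds, one may take $\eta=1$.
\end{theorem}

The complete proof is in Appendix~\ref{app:main} and has three steps. First, we rescale $f$ so that its projection onto $K$ is a unit vector. The projection inequality then yields existence, uniqueness and the left half of \eqref{eq:main} together. Second, Pythagoras' theorem in the plane of $\bg_n$ and $g_{n+1}$ shows that a good step reduces the gap $\ip fv-\ip f{\bg_n}$ by at least a fixed multiple of its square. Third, the reciprocals of the gaps telescope. Unlike the argument of \citep{CL19}, this needs no differentiation of a line search, no perturbation vector $\nu$, no separate proofs of nonnegativity or finiteness, and no imported recursion lemma.

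The general scheme, which bounds the best score by an average and derives a quadratic recursion, is that of DeVore and Temlyakov \citep{DeVore96}. Comparison with an arbitrary $v$ comes from Barron et al.\ \citep[Theorem 2.3]{Barron08}, and Petrova \citep{Petrova15} showed that optimally rescaling the iterate suffices for the $O(1/N)$ rate. Those results allow signed weights. Locatello et al.\ \citep{Locatello17} treat cones, with a different selection rule and a bound involving the atomic norms of the optimum and the iterates. The closest result is due to Campbell and Broderick \citep{CB18}, who obtain the formula in Corollary~\ref{cor:main}(c) below for a finite dictionary, exact selection, and a target in the cone. The observation that an exact first component keeps all later steps feasible is theirs. Counting good steps is familiar from Frank--Wolfe methods \citep{LJ15}, and taking reciprocals is a standard device. Our simplification is to follow the rescaled inner product instead of the residual norm. The comparison with $v$ then reduces to $\ip{\bg_n}v\le1$, and misspecified targets need no separate treatment.

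\subsection{Universality and rates}

Three choices of $v$ show how much of the original claim survives.

\begin{corollary}\label{cor:main}
Suppose $g_1$ is exact, and let $\delta\in[0,1)$ be arbitrary.
\begin{enumerate}
\item[(a)] For every target and component family, $\hs{\hp}{q_N}\to0$ as $N\to\infty$.
\item[(b)] For every $k$-term mixture $\xi$ and every $N\ge2$,
\[
\hs p{q_N}\le\hs p\xi+\frac{2k}{(1-\delta)^2(N-1)}.
\]
\item[(c)] Let $\tau_0$ be the infimum in \eqref{eq:tau} restricted to $x=0$. If $\tau_0<\infty$ and \eqref{eq:orth} holds, then \eqref{eq:claim} holds with $\tau_0$ in place of $\tau$.
\end{enumerate}
If $g_1$ is inexact, (a) holds provided $m\to\infty$, and (b) and (c) hold with $N-1$ replaced by $m$ whenever $m\ge1$.
\end{corollary}

Part (b) is an $O(1/N)$ guarantee that does hold for all targets and families, with a constant independent of dimension. Part (c) covers, for example, every target in $\mcQ$.

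Propositions~\ref{prop:finite}--\ref{prop:cone} explain the differences between \eqref{eq:main} and \eqref{eq:claim}. The first two rule out the constant $\tau$, and indeed any universal $O(1/N)$ rate of convergence to $\hp$. The third shows that $m$ cannot always be replaced by $N-1$, and the fourth that $J$ cannot always be replaced by $J_1$. We do not know whether the remaining difference, the factor $\eta=1/2$ in the general case, is necessary.

\section{Conclusion}

The published convergence theorem for UBVI is false, but its main qualitative conclusion holds: after an exact first step, the algorithm approaches the best approximation available from any component family. The speed depends on the total weight needed to approximate that limit. One projection inequality and one telescoping sum establish both facts.

\appendix
\section{Proofs}

The two subsections below can be read independently.

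\subsection{Proofs of the counterexamples}\label{app:counter}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Here $\hp=p$, the component $g_1$ is the indicator of $0$, and $J_1=1/2$. The single term $g_1/\sqrt2$ is feasible in \eqref{eq:tau} with $x=1/\sqrt2$. Hence $\tau\le1+\sqrt2<\sqrt6$, and the right side of \eqref{eq:claim} is less than $1/(2+50/6)<0.1$. But $q_{51}$ is supported on at most $51$ points, which carry $p$-mass at most $3/4$. By Cauchy--Schwarz, $\hs p{q_{51}}\ge1-\sqrt{3/4}>0.13$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
The Gaussian convolutions of $f\mathbf 1_{[e,R]}$ are integrals of members of $\mcH$ against finite positive measures, so they lie in $K$. Letting the bandwidth tend to $0$ and then $R\to\infty$ gives $f\in K$. Thus $\hp=p$.

If $h^2$ is a Gaussian density with variance $\sigma^2$, then $\|h\|_\infty=(2\pi)^{-1/4}\sigma^{-1/2}$ and $\|h\|_1=(8\pi)^{1/4}\sigma^{1/2}$. Splitting the integral at $x=\sigma$,
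\[
\int_0^\infty x^{-1/2}h(x)\,dx\le2\sigma^{1/2}\|h\|_\infty+\sigma^{-1/2}\|h\|_1<4.
\]
Let $L=27N^{3/2}$, and let $\psi(x)=x^{-1/2}$ on $[e^L,e^{8L}]$ and $\psi=0$ elsewhere. By \eqref{eq:weights}, every $N$-term mixture $q=g^2$ has $\ip g\psi\le4\sqrt N$. The substitution $u=\log x$ gives
\[
\|\psi\|^2=7L,\qquad\ip f\psi=\frac1{\sqrt3}\int_L^{8L}u^{-2/3}\,du=\sqrt3\,L^{1/3}>5\sqrt N.
\]
Therefore
\[
\hs pq=\tfrac12\|f-g\|^2\ge\frac{\ip{f-g}\psi^2}{2\|\psi\|^2}\ge\frac N{14L}=\frac1{378\sqrt N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stall}]
Write $h_t$ for the component with mean $t$, so that $\hf=f=h_0$ and $\ip{h_s}{h_t}=e^{-(s-t)^2/2}$. Define $\theta>0$ by $e^{-4\theta^2}=1-\delta$, and take $g_n=h_{t_n}$ with $t_n=\theta(1+1/n)$.

For $i\le n$ we have $t_i^2\ge t_n^2+(t_i-t_n)^2$, that is, $\ip f{g_i}\le\ip f{g_n}\ip{g_n}{g_i}$. By linearity, $\ip fg\le\ip f{g_n}\ip{g_n}g$ for all $g\in\cone\{g_1,\dots,g_n\}$. So \eqref{eq:refit} gives $\bg_n=g_n$.

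It remains to check \eqref{eq:select}. For the first component, $\ip f{g_1}=e^{-2\theta^2}\ge1-\delta$. For $n\ge1$, put $t=t_n\le2\theta$ and $\epsilon=t_n-t_{n+1}\in(0,t)$. Then
\[
S_n(g_{n+1})=e^{-(t^2+\epsilon^2)/2}\,\frac{e^{t\epsilon}-1}{\sqrt{1-e^{-\epsilon^2}}}\ge e^{-t^2}t\ge(1-\delta)t.
\]
Every nonzero score is the inner product of $f$ with a unit vector orthogonal to $\bg_n$, so $\sup_hS_n(h)\le\sqrt{1-e^{-t^2}}\le t$. The sequence is therefore a run, and $\hs p{q_N}=1-e^{-t_N^2/2}\ge1-e^{-\theta^2/2}=1-(1-\delta)^{1/8}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cone}]
The unit vectors of $K$ are $(y,1)/\sqrt{1+|y|^2}$, where $y$ lies in the triangle with vertices $(2,2)$, $(3,0)$ and $(0,3)$. Maximizing the inner product with $f$ means minimizing $|y|$. Hence $\hf$ corresponds to $y=(3/2,3/2)$, and $g_1$ to $y=(2,2)$. The other two components have equal positive scores $S_1$, so by symmetry we may assume that $g_2$ corresponds to $(3,0)$. The point of the segment from $(2,2)$ to $(3,0)$ nearest the origin is $(12/5,6/5)$. Thus
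\[
\hf=\frac{(3,3,2)}{\sqrt{22}},\qquad g_1=\frac{(2,2,1)}3,\qquad\bg_2=\frac{(12,6,5)}{\sqrt{205}}.
\]
This gives $J_1=1/99$, whereas $\hs{\hp}{q_2}=1-64/\sqrt{4510}>3/67$.
\end{proof}

\subsection{Proof of the convergence guarantee}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Projection.} Let $u$ be the projection of $f$ onto the closed convex cone $K$, so that $\ip{f-u}u=0$ and $\ip{f-u}g\le0$ for all $g\in K$. Since $\ip fh>0$ for some $h\in\mcH$, we have $u\ne0$. Multiplying $f$ by a positive constant does not affect the maximizers of $\ip f\cdot$, the runs, the good steps, $\Delta$, $J$, or \eqref{eq:orth}. We may therefore rescale $f$ so that $\|u\|=1$. Every unit vector $g\in K$ then satisfies
\[
\ip fg\le\ip ug\le1=\ip fu,
\]
and the second inequality is strict unless $g=u$. So $\hp$ exists and is unique, with $\hf=u$. Moreover, $\hs{\hp}{g^2}=1-\ip ug\le1-\ip fg=\Delta(g)$, which gives the left half of \eqref{eq:main}.

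Put $c_n=\ip f{\bg_n}\in[0,1]$. By \eqref{eq:refit}, $c_n$ is nondecreasing. If $g_1$ is exact, then $\ip f{g_{n+1}}\le c_1\le c_n$, so every step is good. It remains to bound the nonincreasing sequence
\[
a_n:=\Delta(\bg_n)-\Delta(v)=\ip fv-c_n,\qquad\text{where}\quad a_1\le1-c_1^2=J.
\]
We may assume $a_N>0$, since otherwise \eqref{eq:main} is immediate. Write $\kappa=(1-\delta)/T$.

\emph{One good step.} Let $n<N$ be good, and put $r=f-c_n\bg_n$. Since $\ip{\bg_n}v\le1$, we have $\ip rv\ge a_n>0$. Since $v/T\in\cl\conv\mcH$, we have $\sup_{h\in\mcH}\ip rh\ge\ip rv/T$. The denominator of $S_n$ is at most $1$, so \eqref{eq:select} gives
\[
s:=S_n(g_{n+1})\ge\kappa\ip rv>0.
\]
With $d=\ip f{g_{n+1}}$ and $\gamma=\ip{\bg_n}{g_{n+1}}\in[0,1)$, the projection of $f$ onto the plane spanned by $\bg_n$ and $g_{n+1}$ is
\[
z=c_n\bg_n+s\,\frac{g_{n+1}-\gamma\bg_n}{\sqrt{1-\gamma^2}}
=\frac{(c_n-\gamma d)\,\bg_n+(d-\gamma c_n)\,g_{n+1}}{1-\gamma^2}.
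\]
On the right, the first coefficient is nonnegative because the step is good, and the second is positive because $s>0$. So $z/\|z\|$ is feasible in \eqref{eq:refit}, and $c_{n+1}\ge\ip fz/\|z\|=\sqrt{c_n^2+s^2}$. Hence
\[
a_n-a_{n+1}=\frac{c_{n+1}^2-c_n^2}{c_{n+1}+c_n}\ge\frac{\kappa^2\ip rv^2}{1+c_n}\ge\eta\kappa^2a_n^2.
\]
The last inequality holds with $\eta=1/2$ because $\ip rv\ge a_n$ and $c_n\le1$. If $v=\hf$ and \eqref{eq:orth} holds, then $\ip{\hf}{\bg_n}=c_n$, so $\ip rv=1-c_n^2=(1+c_n)a_n$ and it holds with $\eta=1$.

\emph{Telescoping.} The sequence $1/a_1,\dots,1/a_N$ is nondecreasing, and at each good step
\[
\frac1{a_{n+1}}-\frac1{a_n}\ge\frac{a_n-a_{n+1}}{a_n^2}\ge\eta\kappa^2.
\]
Thus $1/a_N\ge1/J+\eta\kappa^2m$, which is the right half of \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Any unit vector $v=\sum_i\lambda_ih_i$ with $\lambda_i\ge0$, $h_i\in\mcH$ and $T=\sum_i\lambda_i<\infty$ may be used in \eqref{eq:main}. For (a), fix a unit vector $v\in\cone\mcH$ and let $m\to\infty$ to get $\limsup_N\hs{\hp}{q_N}\le\Delta(v)$; then let $v\to\hf$. For (b), take $v=\sqrt\xi$, so that $T^2\le k$ by \eqref{eq:weights}. Then $\Delta(\bg_N)-\Delta(v)\le2k/((1-\delta)^2m)$, and we multiply by $1-\hs p{\hp}\in(0,1]$. For (c), take $v=\hf$ and $\eta=1$, note that $\Delta(\hf)=0$ and $J=J_1$, and let $T$ approach $\tau_0$ along exact representations of $\hf$.
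\end{proof}

\end{document}
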